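\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{times}
\usepackage[margin=1.25in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\ind}{ind}
\newcommand{\ph}{p_{\mathbf{h}}}
\newcommand{\pq}{p_{\mathbf{q}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}

\title{The Critical Temperature of the Saddle Hierarchy\\ in Dense Associative Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Copying the hidden units of a trained dense associative memory (DAM) produces a fixed point of a wider DAM. Thériault and Tantari argued that, with infinitely many examples, this fixed point is a saddle once the inverse temperature exceeds a value that depends on the fixed point itself. We extend their hierarchy to every load of examples and locate the critical inverse temperature above which it holds for all fixed points at once. For $P$ hidden units of equal weight learning $P^*>P$ orthonormal patterns at infinite load, the critical value is within $2$ of $\max\{\sqrt{P^*},\,1+P(P-1)/P^*\}$ when $P^*\geq144$. It equals $\sqrt{P^*}$ up to widths of order $(P^*)^{3/4}$. We reach the same precision at finite load, where a second transition occurs at load $1/2$. The upper bound extends, up to a conditioning factor, to all linearly independent patterns with any labels, and a cruder explicit bound covers linearly dependent patterns. Finally, for separable classes whose proportions cannot be matched by whole hidden units, we prove that the hierarchy holds at every temperature.
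\end{abstract}

\section{Introduction}
\label{sec:intro}
A neural network can be widened without changing what it computes, by replacing a hidden unit with several copies that share its outgoing weights. Fukumizu and Amari \cite{fa} found that this operation maps stationary points to stationary points, and \cite{simsek,zhang} developed the observation into a general description of wide loss landscapes. Training can exploit the new units when the copied point is a saddle, and it stalls when that point is a local minimum. Tests that separate the two cases are known for mixture models \cite{faa}, for networks with several outputs \cite{fymt} and for general parametric neurons \cite{wu}. Most recently, \cite{ding} gave a detailed classification for two-layer networks with one output. Each test reads off the signature of a matrix at a given stationary point. To know whether widening always helps on a given dataset, one must control this matrix at all the stationary points, which are not known explicitly.

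Dense Associative Memory (DAM) \cite{krotov}, a trainable descendant of the Hopfield network \cite{hopfield} that is closely related to attention \cite{ramsauer}, is a natural place to ask this question. Its memories differentiate through a cascade of splittings during training \cite{boukacem}. To explain the cascade, Thériault and Tantari (T \& T) \cite{tt} introduced a DAM with Potts hidden units and stated a \emph{saddle-point hierarchy principle} for it (see also \cite{thesis}): duplicated fixed points of a narrow DAM are fixed points of a wide one, and they are saddles at large inverse temperature unless the duplicated units store single patterns. Their argument needs an infinite load of examples, replaces a softmax by an indicator function, and yields a threshold that depends on the fixed point. Fixed points move with the temperature and new ones appear, so this does not give a temperature below which all of them split. The critical temperatures of deterministic annealing \cite{rgf,rose} and of Hopfield retrieval dynamics \cite{schimmenti} likewise concern one branch of fixed points at a time. Structural results about all local minima are available for well-separated Gaussian mixtures \cite{chen}, but they do not locate a splitting threshold.

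In this paper, we prove the hierarchy principle with explicit thresholds that are uniform over all fixed points, at every load, and we show that they are sharp in the teacher-student setting of \cite{tt}. In the simplest case (orthonormal patterns, infinite load, equal weights, no background unit and $P^*\geq144$), the critical inverse temperature $b_c$ of a DAM with $P$ hidden units and $P^*>P$ patterns satisfies
\begin{equation}
\label{eq:headline}
\left|\,b_c-\max\left\{\sqrt{P^*},\ 1+\frac{P(P-1)}{P^*}\right\}\right|\leq2 .
\end{equation}
The first term is the point where the fully symmetric state loses stability, as in \cite{rgf}. The second comes from states in which each unit stores one pattern and the remaining patterns are shared so thinly that no unit gains by moving toward them. The main step is to show that no other fixed point resists splitting appreciably longer than these two.

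Section \ref{sec:model} recalls the model. Section \ref{sec:results} contains our results: the hierarchy at any load (Section \ref{sec:hierarchy}), its critical temperature (Section \ref{sec:critical}), a bound for arbitrary patterns (Section \ref{sec:arbitrary}) and the effect of labels (Section \ref{sec:labels}). Section \ref{sec:training} turns the thresholds into escape rates. The proofs are in the Appendices.

\section{Model}
\label{sec:model}

\subsection{A Dense Associative Memory (DAM) with Potts hidden units}
The data are patterns $x^1,\dots,x^{P^*}$ on the unit sphere of $\R^N$, $N\geq2$, with soft labels $q^a_y\geq0$ such that $\sum_yq^a_y=1$. The labels are \emph{hard} if every $q^a_y$ is $0$ or $1$. The DAM of \cite{tt} has hidden units $\mu=1,\dots,P$ and a background unit $\gamma=0$. Its class weights range over the polytope
\[
p^\gamma_y\geq0,\qquad \sum_yp^\gamma_y=\ph(\gamma),\qquad \sum_{\gamma=0}^Pp^\gamma_y=\pq(y),
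\]
where $\ph$ and $\pq$ are fixed probability vectors. We assume that $\ph(\mu)>0$ for $\mu\geq1$, and that every class has $\pq(y)>0$ and occurs in the data.

We write $b>0$ for the effective inverse temperature, called $\beta_{\mathrm{eff}}$ in \cite{tt}, and absorb it into the memories $\xi^\mu\in\R^N$. Up to constants, the loss is $-\sum_{a,y}q^a_y\log Z_{ay}$ on the set $|\xi^\mu|=b$, where
\[
Z_{ay}=\kappa\,p^0_y+\sum_{\mu=1}^Pp^\mu_y\exp(\xi^\mu\cdot x^a).
\]
In \cite{tt}, $\kappa=\Omega_N(\beta)/\Omega_N(0)$ is the average of $e^{\beta x_1}$ over the sphere, so $1\leq\kappa\leq e^{\beta^2/2N}$. We treat $b$ and $\kappa\geq1$ as independent parameters. Our statements then apply to both the likelihood and the effective loss of \cite{tt}.

\subsection{Teacher-student setting}
In the teacher-student setting, the patterns are the memories of a teacher, and the student sees $\varrho P^*N$ noisy examples of them. We call $\varrho\in(0,\infty]$ the \emph{load}. The replica calculation of \cite{tt} gives saddle-point equations for the overlaps $m^{a\mu}=x^a\cdot\xi^\mu/b$. We take these equations as the definition of the model and do not address the validity of the replica method. They derive from the potential
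\begin{equation}
\label{eq:F}
F(\xi,p)=-\sum_{a,y}q^a_y\log Z_{ay}+\sum_{\mu=1}^PU_\mu(\xi^\mu),\qquad U_\mu(\xi)=-\frac1{2\varrho_\mu}\log\left(1-\frac{|\xi|^2}{b^2}\right).
\end{equation}
When $\varrho_\mu=\infty$, we set $U_\mu=0$ and impose $|\xi^\mu|=b$, which gives back the loss. Unit-dependent loads serve only to describe duplicated networks. The network being duplicated has $\varrho_\mu=\varrho$ for all $\mu$.

We call the labels \emph{uninformative} if $q^a_y=\pq(y)$ for all $a$, as happens when there is a single class. The equations of \cite{tt} for a uniformly random teacher with $P^*\ll N$, and a student with the same class proportions, are the case of orthonormal patterns with uninformative labels. We say that the units have \emph{equal weights} if $\ph(1)=\dots=\ph(P)$, and we then put $K=\kappa\ph(0)/\ph(1)$.

\section{Theoretical results}
\label{sec:results}

\subsection{Saddle-point equations}
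\label{sec:equations}
The responsibility of unit $\mu$ for pattern $a$, and the corresponding moments, are
\[
\sigma_{\mu a}=\sum_yq^a_y\frac{p^\mu_y\exp(\xi^\mu\cdot x^a)}{Z_{ay}},\qquad
\bar x^\mu=\sum_a\sigma_{\mu a}x^a,\qquad
T_\mu=\sum_a\sigma_{\mu a}x^a(x^a)^T .
\]
A \emph{fixed point} is a pair $(\xi,p)$ such that $p$ is a critical point of $F(\xi,\cdot)$ on the smallest face of the polytope that contains it, and
\begin{equation}
\label{eq:fixed}
\xi^\mu=\ell_\mu\bar x^\mu,\qquad b^2=\ell_\mu^2|\bar x^\mu|^2+\ell_\mu/\varrho_\mu
\end{equation}
for some numbers $\ell_\mu>0$. Appendix \ref{app:hessian} checks that these are the equations of \cite[Section 3.1]{tt}. The \emph{index} of a fixed point is the number of negative eigenvalues of the Hessian of $F$, with $p$ restricted to that face. A \emph{saddle} is a fixed point with positive index. We also write $\ind$ for the negative index of any quadratic form.

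A fixed point is \emph{$\theta$-covering}, where $0<\theta\leq1$, if $\sum_{\mu\geq1}\sigma_{\mu a}\geq\theta$ for every $a$. The argument of \cite{tt} assumes that the hidden units partition the patterns, which corresponds to $\theta=1$. In the following cases no assumption on the fixed point is needed.

\begin{lemma}
\label{lem:cover}
If $\ph(0)=0$, every fixed point is $1$-covering. If all overlaps $x^a\cdot x^{a'}$ are nonnegative and $\chi:=\ph(0)\max_{a,y}q^a_y/\pq(y)<1$, every fixed point is $\theta$-covering with $1/\theta=1+\kappa\chi/(1-\chi)$.
\end{lemma}

For orthonormal patterns, uninformative labels and equal weights, this gives $P/\theta=P+K$.

\subsection{Saddle-point hierarchy at any load}
\label{sec:hierarchy}
A \emph{duplication} replaces each unit $\mu$ by $k_\mu\geq1$ copies, with fractions $f_{\mu j}>0$ that sum to $1$ over $j$:
\begin{equation}
\label{eq:dupli}
\xi^{\mu j}=\xi^\mu,\qquad p^{\mu j}_y=f_{\mu j}\,p^\mu_y,\qquad \ph(\mu j)=f_{\mu j}\,\ph(\mu),\qquad \varrho_{\mu j}=\varrho/f_{\mu j}.
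\end{equation}
The construction of \cite{tt} is the case $\varrho=\infty$, $k_\mu\leq2$, with equal fractions. \emph{Doubling}, which cuts every unit into two halves, maps width $P$ and load $\varrho$ to width $2P$ and load $2\varrho$. It thus preserves the number of examples per hidden unit. At finite load this rescaling is forced: Eqs.~(\ref{eq:fixed}) give $\xi^\mu=\varrho(b^2-|\xi^\mu|^2)\bar x^\mu$, and doubling halves $\bar x^\mu$.

The stability of the copies is governed by the \emph{splitting form}
\begin{equation}
\label{eq:S}
\cS_\mu=\ell_\mu^{-1}I+2\varrho\,\bar x^\mu(\bar x^\mu)^T-T_\mu\qquad\text{on }E_\mu=\R^N .
\end{equation}
At infinite load, we drop the middle term and take $E_\mu=(\bar x^\mu)^\perp$, which gives a multiple of the splitting matrix of \cite{wu,tt}. Let $Y_\mu=\{y:p^\mu_y>0\}$ and
\[
g^\mu_y=\sum_a\frac{q^a_y\exp(\xi^\mu\cdot x^a)}{Z_{ay}}\,x^a .
\]
Let $W_\mu$ be the orthogonal projection onto $E_\mu$ of the span of the differences $g^\mu_y-g^\mu_{y'}$ with $y,y'\in Y_\mu$, and define
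\[
\iota_\mu=\dim W_\mu+\ind\big(\cS_\mu\big|_{E_\mu\cap W_\mu^\perp}\big)\ \geq\ \ind\cS_\mu .
\]

\begin{proposition}
\label{prop:index}
For all $b>0$ and $\varrho\in(0,\infty]$, every duplication of a fixed point is a fixed point. Its index exceeds that of the original by exactly $\sum_\mu(k_\mu-1)\iota_\mu$.
\end{proposition}

The proof (Appendix \ref{app:hessian}) adapts the Hessian decomposition of \cite{faa,fymt} to the constraints and the finite load of our model. Our main concern is the sign of $\iota_\mu$ over the whole set of fixed points.

We say that \emph{the hierarchy holds at $b$} if every fixed point has a unit with $\iota_\mu\geq1$. Every duplication that includes this unit, and in particular doubling, then produces a saddle. The \emph{critical inverse temperature} $b_c$ is the supremum of the values of $b$ at which the hierarchy fails, with all other parameters fixed and $\sup\emptyset=0$. We call a fixed point a \emph{trap} if it and all its duplications are local minima of $F$, with $p$ ranging over the whole polytope. The hierarchy fails whenever there is a trap.

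\subsection{Critical temperature}
\label{sec:critical}
Let $P<P^*$. For $Q>1$, let $\tau(Q)$ be the solution $t\in(1,Q)$ of
\begin{equation}
\label{eq:tau}
\frac{(P^*-P)\,t}{Q(Q-t)}+\frac1{2\varrho}=\frac t{t-1},
\end{equation}
and put $\tau(1)=1$. The solution exists and is unique because the left side increases to $\infty$ and the right side decreases from $\infty$. Define
\[
b_+(Q)=\max\Big\{\sqrt{P^*+Q/\varrho},\ \tau(Q)+2\Big\},\qquad
b_-=\max\Big\{\sqrt{P^*+P/\varrho},\ \tau(P)-2\Big\}.
\]
The following Theorem is our main result.

\begin{theorem}
\label{thm:main}
Let $1\leq P<P^*$ and $\varrho\in(0,\infty]$.

(a) Suppose that $P^*\geq8$ and that the Gram matrix of the patterns has its spectrum in $[\lambda,\Lambda]$, with $\lambda>0$. The labels and the marginals $\ph,\pq$ are arbitrary. If
\[
b>\frac{\sqrt\Lambda}{\lambda}\,b_+(P/\theta),
\]
then every $\theta$-covering fixed point has a unit with $\ind\cS_\mu\geq1$.

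(b) Suppose that $P^*\geq144$, the patterns are orthonormal, the labels are uninformative, and the units have equal weights with $K\leq P$. Then there is a trap for every $b<b_-$, and
\[
b_-\leq b_c\leq b_+(P+K).
\]
\end{theorem}

We prove (a) in Appendix \ref{app:upper} and (b) in Appendix \ref{app:lower}. Consider the setting of (b) with $K=0$. The two bounds then differ by at most $4$, and they coincide when the square root dominates.

At infinite load, $\tau(P)=1+P(P-1)/P^*$. This gives Eq.~(\ref{eq:headline}), and it gives $b_c=\sqrt{P^*}$ exactly when $P(P-1)\leq P^*(\sqrt{P^*}-3)$. The critical temperature is therefore independent of the width until $P\approx(P^*)^{3/4}$. A background unit has little effect here, since $\tau(P+K)\leq\tau(P)+2K$ at infinite load.

At finite load, the behavior changes at $\varrho=1/2$. If $\varrho<1/2$, Eq.~(\ref{eq:tau}) gives $\tau\leq1/(1-2\varrho)$, so $b_c=\sqrt{P^*+P/\varrho}$ at all widths $P<P^*$ once $P^*$ is large. If $\varrho>1/2$ and $P/P^*\to\nu\in(0,1)$ as $P^*\to\infty$, it gives instead
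\[
\frac{b_c}{P^*}\to\frac{\vartheta\nu^2}{1-\nu+\vartheta\nu},\qquad\text{where }\vartheta=1-\frac1{2\varrho}.
\]
The same load decides whether the assumption $P<P^*$ can be removed.

\begin{proposition}
\label{prop:wide}
(a) If $\varrho<1/2$, the conclusion of Theorem \ref{thm:main}(a) holds at every width $P\geq1$ when
\[
\frac{\lambda^2b^2}{\Lambda}>P^*-1+\frac1{(1-2\varrho)^2}+\frac{P}{\theta\varrho(1-2\varrho)} .
\]
(b) If $\varrho\geq1/2$ and $P=P^*$, then under the other assumptions of Theorem \ref{thm:main}(b) there is a trap for every $b>0$.
\end{proposition}

The mechanism in (a) is absent at infinite load. A unit that stores a single pattern splits along that pattern, so that one copy strengthens and the other fades.

The threshold also survives for a random teacher in finite dimension, whose patterns are only approximately orthonormal.

\begin{corollary}
\label{cor:random}
Let the patterns be independent and uniform on the sphere, with uninformative labels, equal weights and $\ph(0)=0$. If $P^*\to\infty$, $P^*/N\to0$ and $P/(P^*)^{3/4}\to0$, then $b_c/\sqrt{P^*+P/\varrho}\to1$ in probability, for any sequence of loads.
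\end{corollary}

\subsection{Arbitrary patterns}
\label{sec:arbitrary}
Real datasets usually have $P^*>N$, so their Gram matrix is singular. The next result, proved in Appendix \ref{app:arbitrary}, covers this case and also counts unstable directions. Let $\lambda_1\geq\dots\geq\lambda_N$ be the eigenvalues of $\Sigma=\sum_ax^a(x^a)^T$, and put
\[
\eta=\frac1\theta\left(\frac{\min\{P^*,\sqrt{PP^*\lambda_1}\}}b+\frac P{\varrho b^2}\right).
\]

\begin{theorem}
\label{thm:arbitrary}
For any patterns, labels, marginals and load, every $\theta$-covering fixed point satisfies
\[
\sum_\mu\ind\cS_\mu\geq\#\{j:\lambda_j>\eta\}-P .
\]
Moreover, $\sum_\mu\ind\cS_\mu\geq1$ if some $P+1$ patterns have pairwise overlaps $|x^a\cdot x^{a'}|<1-\eta$.
\end{theorem}

Without a background unit, $b_c$ is thus finite, with an explicit bound, whenever the patterns occupy more than $P$ lines through the origin. With a background unit, some covering assumption is necessary. Appendix \ref{app:arbitrary} gives three such patterns for which a single unit has a trap at all large $b$.

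\subsection{Labels can remove the threshold}
\label{sec:labels}
So far, the unstable directions have moved only the memories, as in \cite{tt}. The copies of a unit can also exchange class weights. This is the analogue of the instability found in \cite{fymt} for networks with several outputs, where it is conditional on a certain matrix being nonzero. In our model, the corresponding condition can be verified at all fixed points from the data alone. Define
\[
\mathcal H_y=\Big\{\sum_ac_aq^a_yx^a:\ 1\leq c_a\leq e^{4b}\Big\},
\]
and call the classes \emph{separated at $b$} if no line through the origin meets two of these sets.

Classes with hard labels are separated at every $b$ if the patterns are linearly independent. The same is true if the patterns lie in an open half-space, as images do, and any two classes are strictly separated by a hyperplane through the origin. For any labels, continuity shows that the classes are separated at all small $b$ if their means are pairwise linearly independent.

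\begin{theorem}
\label{thm:labels}
Suppose that the classes are separated at $b$. At every width and load, and at every fixed point, each unit with $|Y_\mu|\geq2$ has $\iota_\mu\geq1$. If moreover the units have equal weights and
\begin{equation}
\label{eq:frac}
\sum_y\operatorname{frac}\left(\frac{\pq(y)}{\ph(1)}\right)>\frac{\ph(0)}{\ph(1)},
\end{equation}
where $\operatorname{frac}$ is the fractional part, then the hierarchy holds at $b$.
\end{theorem}

For the prior $\ph(\gamma)=1/(P+1)$ used in \cite{tt} and $C$ balanced classes, Eq.~(\ref{eq:frac}) says that $P+1$ is not congruent to $0$ or $1$ modulo $C$. With ten balanced classes that are separated at every $b$, we therefore have $b_c=0$ for eight widths out of every ten. Combining Theorems \ref{thm:main} and \ref{thm:labels} also locates the threshold of an orthonormal teacher with hard labels.

\begin{corollary}
\label{cor:hard}
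Take orthonormal patterns with hard labels, with $P^*_y\geq144$ patterns in class $y$ and $\pq(y)=P^*_y/P^*$. Let $P<P^*$, with equal weights and $\ph(0)=0$, and put $P_y=P\pq(y)$. If some $P_y$ is not an integer, then $b_c=0$. Otherwise,
\[
\min_yb_-^{(y)}\leq b_c\leq\min_yb_+^{(y)},
\]
where $b_-^{(y)}$ and $b_+^{(y)}$ are $b_-$ and $b_+(P)$ evaluated with $(P_y,P^*_y)$ in place of $(P,P^*)$.
\end{corollary}

Both results are proved in Appendix \ref{app:labels}.

\section{Consequences for training}
\label{sec:training}
T \& T test stability by iterating the saddle-point equations, $\xi\mapsto\bar x\mapsto\xi$, with the class weights frozen. Theorems \ref{thm:main}(a) and \ref{thm:arbitrary} give instability in that sense too, and they bound its rate.

\begin{proposition}
\label{prop:rate}
At a doubled fixed point, displace the two copies of unit $\mu$ by $\pm e$, with $e\in E_\mu$. To first order, one iteration replaces $e$ with $J_\mu e$, where $J_\mu$ has real eigenvalues and exactly $\ind\cS_\mu$ of them exceed $1$.

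Suppose that $\varrho=\infty$, and that Theorem \ref{thm:main}(a) or Theorem \ref{thm:arbitrary} guarantees a negative direction for all $b>b_0$. Then at every $\theta$-covering fixed point, some $J_\mu$ has an eigenvalue of at least $b/b_0$.
\end{proposition}

The proof is in Appendix \ref{app:rate}. Above the threshold, a network-growing algorithm such as splitting steepest descent \cite{wu,tt} always has an escape direction, whichever fixed point the previous stage of training has reached. Below $b_-$, the traps of Theorem \ref{thm:main}(b) can stop it: no choice of units, numbers of copies, fractions or small displacements lowers $F$.

\section{Conclusion}
We have replaced the condition of a large enough inverse temperature in the saddle-point hierarchy principle with thresholds that depend only on the data, the marginals, the width and the load. For orthonormal teachers, matching traps determine the threshold exactly in one regime and up to an additive constant in the other. Separable labels can lower it to zero.

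Several questions remain. Theorem \ref{thm:arbitrary} gives only a sufficient condition, and we do not know the exact threshold for random patterns with $P^*$ proportional to $N$. Our sharpness result excludes a dominant background, $K>P$. Finally, $b_c$ describes the worst fixed point, and it would be useful to know how often training from random initial conditions reaches a trap.

\appendix

\section{Fixed points and their duplications}
\label{app:hessian}
In all the Appendices, we write $n=P^*$.

\paragraph{The equations.}
At finite load, $\nabla U_\mu(\xi^\mu)=\xi^\mu/\ell_\mu$ with $\ell_\mu=\varrho_\mu(b^2-|\xi^\mu|^2)$. The gradient of the first term of $F$ with respect to $\xi^\mu$ is $-\bar x^\mu$, so stationarity is Eqs.~(\ref{eq:fixed}). Solving for the norm gives $|\xi^\mu|/b=\varsigma(2b\varrho_\mu|\bar x^\mu|)$ with $\varsigma(z)=z/(1+\sqrt{1+z^2})$. This is the overlap equation of \cite{tt}, which becomes $\xi^\mu=b\bar x^\mu/|\bar x^\mu|$ at infinite load. The class-weight equation of \cite{tt} says that, on the support of $p$, the derivative $\partial F/\partial p^\gamma_y$ is a function of $y$ plus a function of $\gamma$. This is criticality on the face.

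\begin{proof}[Proof of Lemma \ref{lem:cover}]
We have $1-\sum_{\mu\geq1}\sigma_{\mu a}=\sum_yq^a_y\kappa p^0_y/Z_{ay}$, which vanishes if $\ph(0)=0$. If the overlaps are nonnegative, Eqs.~(\ref{eq:fixed}) give $\xi^\mu\cdot x^a\geq0$, so $Z_{ay}\geq\pq(y)+(\kappa-1)p^0_y$. The function $\varphi(z)=\kappa z/(1+(\kappa-1)z)$ is increasing and concave on $[0,\infty)$. Hence
\[
1-\sum_{\mu\geq1}\sigma_{\mu a}\leq\sum_yq^a_y\,\varphi\left(\frac{p^0_y}{\pq(y)}\right)\leq\varphi(\chi)=1-\theta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:index}]
Duplication leaves every $Z_{ay}$ unchanged. Therefore $\sigma_{\mu j,a}=f_{\mu j}\sigma_{\mu a}$, and Eqs.~(\ref{eq:fixed}) hold with $\ell_{\mu j}=\ell_\mu/f_{\mu j}$. The derivative of $F$ with respect to $p^{\mu j}_y$ equals the original derivative with respect to $p^\mu_y$. Summing a tangent vector of the new face over copies gives a tangent vector of the old face, so $p$ remains critical. We have a fixed point, and it satisfies
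\begin{equation}
\label{eq:scale}
\cS_{\mu j}=f_{\mu j}\cS_\mu,\qquad g^{\mu j}_y=g^\mu_y .
\end{equation}

Next, consider any fixed point and a tangent vector $(e,\pi)$, with $e^\mu\in E_\mu$ and $\pi$ tangent to the face. Let $\dot Z_{ay}$ be the derivative of $Z_{ay}$ along it. Differentiating Eq.~(\ref{eq:F}) twice gives the Hessian
\begin{equation}
\label{eq:hess}
\sum_{a,y}q^a_y\Big(\frac{\dot Z_{ay}}{Z_{ay}}\Big)^2+\sum_\mu B_\mu(e^\mu,\pi^\mu),\qquad
B_\mu(e,\pi)=e^T\cS_\mu e-2\sum_y\pi_y\,g^\mu_y\cdot e .
\end{equation}
At finite load, we used $\nabla^2U_\mu=\ell_\mu^{-1}I+2\varrho_\mu\bar x^\mu(\bar x^\mu)^T$. At infinite load, a geodesic of the sphere with velocity $e$ has acceleration $-|e|^2\xi^\mu/b^2$, which contributes $|e|^2\bar x^\mu\cdot\xi^\mu/b^2=|e|^2/\ell_\mu$. We regard $B_\mu$ as a form on
\[
V_\mu=E_\mu\times\Big\{\pi\in\R^{Y_\mu}:\sum_y\pi_y=0\Big\}.
\]

For the duplicated network, put $\zeta_{\mu j}=(e^{\mu j},\pi^{\mu j}/f_{\mu j})\in V_\mu$ and $\bar\zeta_\mu=\sum_jf_{\mu j}\zeta_{\mu j}$. Both $\dot Z_{ay}$ and the constraints imposed by $\pq$ depend only on the $\bar\zeta_\mu$ and on $\pi^0$. By Eq.~(\ref{eq:scale}), the copies of $\mu$ contribute
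\[
\sum_jf_{\mu j}B_\mu(\zeta_{\mu j})=B_\mu(\bar\zeta_\mu)+\sum_jf_{\mu j}B_\mu(\zeta_{\mu j}-\bar\zeta_\mu)
\]
to the second sum in Eq.~(\ref{eq:hess}). Expand the deviations in a basis of $\{c\in\R^{k_\mu}:\sum_jf_{\mu j}c_j=0\}$ that is orthonormal for the weights $f_{\mu j}$. The new Hessian becomes the direct sum of the old one and, for each $\mu$, $k_\mu-1$ copies of $B_\mu$.

It remains to show that $\ind B_\mu=\iota_\mu$, which is the usual inertia computation for a bordered matrix. The projection $w$ of $\sum_y\pi_yg^\mu_y$ onto $E_\mu$ ranges over $W_\mu$, and $B_\mu$ depends on $\pi$ only through $w$. Write $e=e_1+e_2$ with $e_1\in W_\mu$ and $e_2\in E_\mu\cap W_\mu^\perp$. Let $w'$ be $w$ minus the projection of $\cS_\mu(e_2+e_1/2)$ onto $W_\mu$. In the coordinates $(e_1,e_2,w')$, we have $B_\mu=e_2^T\cS_\mu e_2-2w'\cdot e_1$, and the last term has index $\dim W_\mu$.
\end{proof}

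\section{Instability above the threshold}
\label{app:upper}
For $u\in[0,\infty)^n$ and $h>0$, define the form
\[
\Psi_{u,h}(z)=\sum_a(1-u_a)z_a^2+\frac{(u\cdot z)^2}h\qquad\text{on }\R^n.
\]
For $h=0$, drop the last term and restrict to $u^\perp$. The next Lemma is a version of the secular equation for rank-one updates \cite{golub}.

\begin{lemma}
\label{lem:secular}
Let $t=u_1>1$. If $\Psi_{u,h}\geq0$, then $u_a<1$ for all $a>1$, and
\begin{equation}
\label{eq:secular}
A:=h+\sum_{a>1}\frac{u_a^2}{1-u_a}\leq\frac{t^2}{t-1}.
\end{equation}
Conversely, if $u_a<1$ for all $a>1$ and Eq.~(\ref{eq:secular}) is strict, then $\Psi_{u,h}$ is positive definite. In either case, $t\geq2$ implies
\begin{equation}
\label{eq:norm}
|u|^2+2h<(t+2)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\Psi_{u,h}\geq0$. If $u_a\geq1$ for some $a>1$, the vector with $z_1=u_a$, $z_a=-t$ and all other entries zero is orthogonal to $u$ and makes the form negative. Hence $u_a<1$. Now take $z_1=A/t$ and $z_a=-u_a/(1-u_a)$ for $a>1$. Then $u\cdot z=h$ and $\Psi_{u,h}(z)=A-(t-1)A^2/t^2$, which gives Eq.~(\ref{eq:secular}).

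For the converse, apply the Cauchy--Schwarz inequality to $tz_1=u\cdot z-\sum_{a>1}u_az_a$:
\[
t^2z_1^2\leq A\left[\Psi_{u,h}(z)+(t-1)z_1^2\right].
\]
If $z_1\neq0$, this gives $\Psi_{u,h}(z)>0$. If $z_1=0$ and $z\neq0$, positivity is immediate. Finally, $|u|^2+2h\leq t^2+2A\leq t^2+4t$ for $t\geq2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Put $Q=P/\theta$ and $\tilde b=\lambda b/\sqrt\Lambda$. We assume that $\cS_\mu\geq0$ for all $\mu$ and show that $\tilde b\leq b_+(Q)$.

\emph{Step 1: reduction to a diagonal form.} Fix a unit and drop its index. Let $\sigma=(\sigma_{\mu a})_a$, and put
\[
L=\lambda\ell,\qquad u=L\sigma,\qquad h=L/(2\varrho).
\]
Let $X$ be the matrix with rows $x^a$, and $G=XX^T$. For $z\in\R^n$, the vector $e=X^TG^{-1}z$ satisfies $x^a\cdot e=z_a$, $\bar x\cdot e=\sigma\cdot z$ and $|e|^2\leq|z|^2/\lambda$. At infinite load, $e\in E_\mu$ when $z\perp u$. Therefore $\Psi_{u,h}(z)\geq L\,e^T\cS e\geq0$. By Lemma \ref{lem:secular}, at most one entry of $u$ exceeds $1$. Since $|\bar x|^2\leq\Lambda|\sigma|^2$ and $\lambda\leq\Lambda$, Eqs.~(\ref{eq:fixed}) give
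\begin{equation}
\label{eq:btilde}
\tilde b^2\leq|u|^2+L/\varrho=|u|^2+2h .
\end{equation}

\emph{Step 2: choice of the unit.} For each $\mu$, mark one pattern that maximizes $\sigma_{\mu a}$. There is a set $\mathcal F$ of $n-P$ unmarked patterns. The covering assumption gives $\sum_\mu\sum_{a\in\mathcal F}\sigma_{\mu a}\geq\theta(n-P)$. So for some unit, the average of $\sigma_{\mu a}$ over $\mathcal F$ is at least $1/Q$. Fix this unit, number its marked pattern $1$, and put $t=u_1$. Let $\bar u$ be the average of $u_a$ over $\mathcal F$. By Step 1, and because $\sigma_{\mu1}\leq1$,
\begin{equation}
\label{eq:ubar}
1\geq\bar u\geq L/Q\geq t/Q .
\end{equation}
If $|u|^2\leq n$, Eqs.~(\ref{eq:btilde}) and (\ref{eq:ubar}) give $\tilde b^2\leq n+Q/\varrho$, as required. From now on, we assume that $|u|^2>n$. Then $t>1$, and Lemma \ref{lem:secular} applies.

\emph{Step 3: $t\geq2$.} Suppose that $t<2$, and put $v=\sum_{a>1}u_a$. Since $u_a<1$ for $a>1$ and $n\geq8$, we have $v\geq|u|^2-t^2>n-t^2>4$. It follows that $\sum_{a>1}(1-u_a)=n-1-v<t^2-1$. By Eq.~(\ref{eq:secular}) and the Cauchy--Schwarz inequality,
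\[
\frac{t^2}{t-1}\geq\frac{v^2}{n-1-v}>\frac{16}{t^2-1}.
\]
This gives $16<t^2(t+1)<12$, a contradiction.

\emph{Step 4: $t\leq\tau(Q)$.} We now have $\bar u<1$, so $t<Q$. The function $s\mapsto s^2/(1-s)$ is convex and increasing on $[0,1)$. Keep only the terms $a\in\mathcal F$ of the sum in Eq.~(\ref{eq:secular}). Jensen's inequality and Eq.~(\ref{eq:ubar}) give
\[
\frac t{2\varrho}+(n-P)\frac{(t/Q)^2}{1-t/Q}\leq\frac{t^2}{t-1}.
\]
After division by $t$, comparison with Eq.~(\ref{eq:tau}) shows that $t\leq\tau(Q)$. Eqs.~(\ref{eq:norm}) and (\ref{eq:btilde}) then give $\tilde b<\tau(Q)+2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:wide}(a)]
Assume again that $\cS_\mu\geq0$ for all $\mu$. Step 1 above did not use $P<n$. Evaluating $\Psi_{u,h}$ on a coordinate vector gives $u_a\leq1+2\varrho\sigma_{\mu a}u_a$, so $u_a\leq1/(1-2\varrho)$ for all $a$. At most one entry exceeds $1$, so $|u|^2\leq n-1+(1-2\varrho)^{-2}$. Choose a unit with $\sigma_{\mu1}\geq\theta/P$. For this unit, $L\leq P/[\theta(1-2\varrho)]$, and Eq.~(\ref{eq:btilde}) contradicts the hypothesis.
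\end{proof}

\section{Traps below the threshold}
\label{app:lower}
With uninformative labels, we use the product weights $p^\gamma_y=\ph(\gamma)\pq(y)$. Then $q^a_y/Z_{ay}$ does not depend on $y$. Neither does $\partial F/\partial p^\gamma_y$, so these weights are critical for every $\xi$.

\begin{lemma}
\label{lem:trap}
With uninformative labels, a fixed point with product weights is a trap if all its forms $\cS_\mu$ are positive definite.
\end{lemma}

\begin{proof}
By Eq.~(\ref{eq:scale}), duplications inherit the hypotheses, so it suffices to prove local minimality for arbitrary loads $\varrho_\mu$. We linearize the logarithm, as is standard for mixture likelihoods \cite{lindsay}. With $Z_{ay}$ frozen at the fixed point, put
\[
D_y(\xi)=\sum_a\frac{q^a_ye^{\xi\cdot x^a}}{Z_{ay}},\qquad
\Phi(\xi',p')=\sum_\mu\Big[U_\mu(\xi'^\mu)-\sum_yp'^\mu_yD_y(\xi'^\mu)\Big]-\kappa\sum_yp'^0_yD_y(0).
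\]
The inequality $\log z\leq z-1$ gives, for any labels,
\begin{equation}
\label{eq:minorant}
F(\xi',p')-F(\xi,p)\geq\Phi(\xi',p')-\Phi(\xi,p).
\end{equation}
Here $D_y=D$ does not depend on $y$, so $\Phi$ is a constant plus $\sum_\mu[U_\mu-\ph(\mu)D](\xi'^\mu)$. The term $\mu$ is stationary at $\xi^\mu$, with Hessian $\cS_\mu$, and so it has a local minimum there.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
The upper bound on $b_c$ follows from part (a) and Lemma \ref{lem:cover}. To construct traps, write $\xi^\mu=\sum_au_{\mu a}x^a$. Eqs.~(\ref{eq:fixed}) become
\begin{equation}
\label{eq:ortho}
u_{\mu a}=\frac{\ell_\mu e^{u_{\mu a}}}{K+\sum_{\mu'}e^{u_{\mu' a}}},\qquad b^2=|u_\mu|^2+\ell_\mu/\varrho .
\end{equation}
On the span of the patterns, $\ell_\mu\cS_\mu$ equals $\Psi_{u_\mu,h}$ with $h=\ell_\mu/(2\varrho)$. On the orthogonal complement, it is the identity. By Lemma \ref{lem:trap}, we need solutions for which $\Psi_{u_\mu,h}$ is positive definite.

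\emph{Symmetric states.} For $0<s<1$, take $u_{\mu a}=s$ and $\ell_\mu=s(P+Ke^{-s})$. The first of Eqs.~(\ref{eq:ortho}) holds, and the form is positive definite. The second gives $b^2=ns^2+s(P+Ke^{-s})/\varrho$, which takes every value in $(0,n+P/\varrho)$.

\emph{Memorizing states.} Put $\tau=\tau(P)$. It remains to cover $\sqrt n\leq b\leq\tau-2$, and we assume that this interval is not empty. For $t\geq t_0:=\sqrt n-2\geq10$, define $r\in(0,1)$, $\delta$, $\ell$ and $s>0$ by
\[
re^{-r}=te^{-t},\qquad\delta=\big(K+(P-1)e^r\big)e^{-t},\qquad\ell=t(1+\delta),\qquad s(P+Ke^{-s})=\ell .
\]
The derivative of $s(P+Ke^{-s})$ is at least $P-Ke^{-2}>0$. All four quantities are thus continuous functions of $t$, and $s\leq\ell/P$. Take $\ell_\mu=\ell$ and
\[
u_{\mu a}=\begin{cases}t&a=\mu,\\ r&a\leq P,\ a\neq\mu,\\ s&a>P.\end{cases}
\]
For $a\leq P$, the denominator in Eqs.~(\ref{eq:ortho}) is $e^t(1+\delta)=\ell e^t/t=\ell e^r/r$. For $a>P$, it is $K+Pe^s=\ell e^s/s$. We therefore have a fixed point at the inverse temperature $b(t)=(|u_\mu|^2+\ell/\varrho)^{1/2}$.

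We estimate the small terms. First, $r\leq te^{1-t}<1/500$. Since $K\leq P\leq n\leq(t+2)^2$, we get $t^2\delta\leq2.01\,t^2(t+2)^2e^{-t}$. This bound decreases for $t\geq10$ and is less than $1.4$ at $t=10$. Also, $(P-1)r=(P-1)e^rte^{-t}\leq t\delta$. Hence
\begin{equation}
\label{eq:small}
\delta<\frac{1.4}{t^2},\qquad\ell<t+0.14,\qquad\frac{(P-1)r^2}{1-r}<\frac{0.01}t .
\end{equation}
Now let $t_0\leq t\leq\tau-2$. Then $\ell<\tau<P$, so $s<1$, and Eq.~(\ref{eq:tau}) gives
\[
\frac{(n-P)s^2}{1-s}+\frac\ell{2\varrho}\leq\ell\left[\frac{(n-P)\ell}{P(P-\ell)}+\frac1{2\varrho}\right]\leq\frac{\ell\tau}{\tau-1}\leq(1+\delta)\frac{t(t+2)}{t+1}.
\]
Since $\delta(t+1)<1.54/t$, the quantity $A$ of Lemma \ref{lem:secular} satisfies
\[
A<t+1-\frac1{t+1}+\frac{1.55}t<t+1+\frac1{t-1}=\frac{t^2}{t-1}.
\]
The form is positive definite, so the state is a trap. By Eq.~(\ref{eq:norm}), $t\leq b(t)<t+2$. Thus $b(t_0)<\sqrt n$ and $b(\tau-2)\geq\tau-2$, and the intermediate value theorem completes the proof.
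\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:wide}(b)]
The symmetric states cover $b<\sqrt n$. When $P=n$, the memorizing states have no entries $s$, and Eqs.~(\ref{eq:small}) hold for all $t\geq t_0$. Since $\varrho\geq1/2$, we get $A\leq\ell+0.01/t<t+1<t^2/(t-1)$. These traps cover all $b\geq\sqrt n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:random}]
Let $\lambda$ and $\Lambda$ be the extreme eigenvalues of the Gram matrix. By \cite[Theorem 5.58]{vershynin}, there are absolute constants $c_1,c_2>0$ such that, for $n\leq N$ independent uniform unit vectors and any $z\geq0$, both $\sqrt\lambda$ and $\sqrt\Lambda$ are within $(c_1\sqrt n+z)/\sqrt N$ of $1$ with probability at least $1-2e^{-c_2z^2}$. Hence $\lambda,\Lambda\to1$ in probability.

Since $\tau$ increases with the load, $\tau(P)\leq1+P^2/n=o(\sqrt n)$. For large $n$, Theorem \ref{thm:main}(a) gives $b_c\leq(\sqrt\Lambda/\lambda)\sqrt{n+P/\varrho}$.

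For the lower bound, take the fixed point with product weights and all memories equal. It has $\sigma_{\mu a}=1/P$, so $|\bar x^\mu|^2\geq\lambda n/P^2$ and $T_\mu\leq(\Lambda/P)I$. If $b<(\sqrt\lambda/\Lambda)\sqrt{n+P/\varrho}$, Eqs.~(\ref{eq:fixed}) force $\ell_\mu<P/\Lambda$. Then $\cS_\mu$ is positive definite, and Lemma \ref{lem:trap} applies.
\end{proof}

\section{Arbitrary patterns}
\label{app:arbitrary}
\begin{proof}[Proof of Theorem \ref{thm:arbitrary}]
Eqs.~(\ref{eq:fixed}) give $\ell_\mu|\bar x^\mu|\leq b$, and hence $b^2\leq\ell_\mu(b|\bar x^\mu|+1/\varrho)$. Moreover,
\[
\sum_\mu|\bar x^\mu|\leq\sum_{\mu,a}\sigma_{\mu a}\leq n,\qquad\sum_\mu|\bar x^\mu|^2\leq\lambda_1\sum_{\mu,a}\sigma_{\mu a}^2\leq\lambda_1n .
\]
Together with the Cauchy--Schwarz inequality, these bounds give
\begin{equation}
\label{eq:budget}
\sum_\mu\ell_\mu^{-1}\leq\theta\eta .
\end{equation}

Let $V$ consist of the vectors orthogonal to every $\bar x^\mu$ within the span of the eigenvectors of $\Sigma$ with $\lambda_j>\eta$. Then $\dim V\geq\#\{j:\lambda_j>\eta\}-P$. Since $\sum_\mu T_\mu\geq\theta\Sigma$, Eq.~(\ref{eq:budget}) shows that $\sum_\mu\cS_\mu$ is negative definite on $V$. Each $\cS_\mu$ is nonnegative on a subspace of $V$ of codimension at most $\ind\cS_\mu$. These subspaces have trivial intersection, so $\sum_\mu\ind\cS_\mu\geq\dim V$.

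For the second claim, let $c<1-\eta$ be the largest absolute overlap between two of the $P+1$ given patterns, and suppose that $\cS_\mu\geq0$ for all $\mu$. For each unit, mark one of these patterns that has the largest responsibility among them. Some pattern $a$ remains unmarked. If $a'$ is the pattern marked by $\mu$, then
\[
T_\mu\geq\sigma_{\mu a}\left[x^a(x^a)^T+x^{a'}(x^{a'})^T\right].
\]
The matrix in brackets is at least $1-c$ on the plane spanned by $x^a$ and $x^{a'}$. This plane contains a unit vector orthogonal to $\bar x^\mu$, and evaluating $\cS_\mu$ on it gives $(1-c)\sigma_{\mu a}\leq\ell_\mu^{-1}$. Summing over $\mu$ and using Eq.~(\ref{eq:budget}), we get $(1-c)\theta\leq\theta\eta$, a contradiction.
\end{proof}

\paragraph{A covering assumption is necessary.}
Take one class, $P=1$, $\ph(0)=1/2$, $\varrho=\infty$, and three patterns at mutual angles $2\pi/3$ in $\R^2$. Let $\xi=bx^1$. The responsibilities satisfy $\sigma_1\geq1/(2\kappa)$, $\sigma_1>\sigma_2$ and $\sigma_2=\sigma_3\leq e^{-b/2}/\kappa$. Since $\bar x=(\sigma_1-\sigma_2)x^1$, this is a fixed point, with $\cS=(\sigma_1-\sigma_2)/b-3\sigma_2/2$. This number is positive for all large $b$, uniformly in $\kappa\geq1$. By Lemma \ref{lem:trap}, the fixed point is a trap.

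\section{Instability of the class weights}
\label{app:labels}
\begin{proof}[Proof of Theorem \ref{thm:labels}]
All memories have norm at most $b$. As $a$ varies, each of $\exp(\xi^\mu\cdot x^a)$ and $Z_{ay}$ therefore changes by a factor of at most $e^{2b}$. It follows that $g^\mu_y$ is a positive multiple of a point of $\mathcal H_y$.

Suppose that $|Y_\mu|\geq2$ and $W_\mu=\{0\}$. At finite load, the vectors $g^\mu_y$ with $y\in Y_\mu$ are then equal. At infinite load, their projections onto $(\bar x^\mu)^\perp$ are equal, and these projections must vanish because $\sum_yp^\mu_yg^\mu_y=\bar x^\mu$. In both cases, the vectors lie on one line through the origin, which contradicts separation. Hence $\iota_\mu\geq\dim W_\mu\geq1$.

If every unit has $|Y_\mu|=1$, then $\pq(y)-p^0_y$ is an integer multiple of $\ph(1)$ for each $y$. So $p^0_y/\ph(1)\geq\operatorname{frac}(\pq(y)/\ph(1))$, and summing over $y$ contradicts Eq.~(\ref{eq:frac}).
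\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:hard}]
Suppose that a fixed point has $\iota_\mu=0$ for all $\mu$. By Theorem \ref{thm:labels}, each unit belongs to a single class $y(\mu)$. Class $y$ then has exactly $P_y$ units, so $P_y$ is an integer. These units form a fixed point of the one-class DAM on the $P^*_y>P_y$ patterns of class $y$, with the same forms $\cS_\mu$. Theorem \ref{thm:main}(a) gives $b\leq b_+^{(y)}$ for every $y$.

Conversely, let every $P_y$ be an integer, and let $b<\min_yb_-^{(y)}$. Give $P_y$ units to class $y$ and place them in one of the states of Appendix \ref{app:lower} for that class. The class weights are at a vertex of the polytope, so we obtain a fixed point, and all its forms $\cS_\mu$ are positive definite. By symmetry, $D_y(\xi^\mu)$ takes a common value $d_y$ on the units of class $y$. These units have positive overlaps with all the patterns of class $y$, while the other units are orthogonal to those patterns. Hence $D_y(\xi^\mu)<d_y$ when $y(\mu)\neq y$.

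The sum $\sum_{\mu,y}p'^\mu_yd_y$ is a constant $d$ on the polytope. For $\xi'$ near $\xi$, we therefore have
\begin{align*}
\Phi(\xi',p')+d&=\sum_\mu\Big[U_\mu(\xi'^\mu)+\sum_yp'^\mu_y\big(d_y-D_y(\xi'^\mu)\big)\Big]\\
&\geq\sum_\mu\Big[U_\mu(\xi'^\mu)+\ph(\mu)\big(d_{y(\mu)}-D_{y(\mu)}(\xi'^\mu)\big)\Big],
\end{align*}
with equality at $(\xi,p)$. Each term of the last sum is stationary at $\xi^\mu$, with Hessian $\cS_\mu$. By Eq.~(\ref{eq:minorant}), the fixed point is a local minimum. The same argument applies to its duplications, so it is a trap.
\end{proof}

\section{Escape rates}
\label{app:rate}
\begin{proof}[Proof of Proposition \ref{prop:rate}]
To first order, opposite displacements leave every $Z_{ay}$ unchanged. They change the vectors $\bar x^{\mu j}$ of the two copies by $\pm T_\mu e/2$ and do not affect the other units. At finite load, the update solves $\nabla U_{\mu j}(\xi^{\mu j})=\bar x^{\mu j}$, where $\nabla^2U_{\mu j}=(\cS_\mu+T_\mu)/2$. At infinite load, the derivative of $\bar x\mapsto b\bar x/|\bar x|$ at $\bar x^\mu/2$ is $2\ell_\mu$ times the projection onto $E_\mu$. In both cases,
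\[
J_\mu=(\cS_\mu+T_\mu)^{-1}T_\mu,
\]
with both forms restricted to $E_\mu$. The form $\cS_\mu+T_\mu$ is positive definite, and diagonalizing it simultaneously with $T_\mu$ proves the first claim.

For the second claim, note that the proofs of Theorems \ref{thm:main}(a) and \ref{thm:arbitrary} use only the definition of $\cS_\mu$ in terms of $(\sigma,\ell_\mu)$, the bounds $\sigma_{\mu a}\geq0$ and $\theta\leq\sum_\mu\sigma_{\mu a}\leq1$, and the second of Eqs.~(\ref{eq:fixed}). At infinite load, suppose that all the eigenvalues of all the $J_\mu$ are at most $\Gamma>0$. Replace $(b,\ell_\mu)$ with $(b/\Gamma,\ell_\mu/\Gamma)$ and keep $\sigma$ fixed. This preserves those relations and makes every $\cS_\mu$ nonnegative. Hence $b/\Gamma\leq b_0$.
\end{proof}

\end{document}
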